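# Nonlinear degenerate parabolic systems with one boundary control force: a sharp linear test and the failure of global controllability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N\ge2$ semilinear parabolic equations on $(0,1)$ with common diffusion $(x^\alpha y_x)_x$, $0\le\alpha<2$, controlled at $x=1$. Suppose first that there is one control, that the coupling matrix has simple eigenvalues, and that the Kalman and non-resonance conditions hold. Within a scale of moduli $\omega$ subject to a doubling condition, we prove that all globally Lipschitz nonlinearities vanishing at the origin with Lipschitz modulus $\omega$ give locally null controllable systems if and only if
$$\int_0\frac{dr}{r\,\log(1/r)\,\log(1/\omega(r))}<\infty .$$
When the integral diverges, there is a $C^1$ nonlinearity in the class for which no nonzero state can be driven to zero in any time. Next, for every coupling matrix and fewer controls than equations, we give a real analytic nonlinearity with arbitrarily small global Lipschitz constant for which the system is neither null nor approximately controllable at any time.

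## 1. Introduction

A globally Lipschitz reaction term vanishing at zero does not affect the null or approximate controllability of the scalar heat equation [7, 10]. Cascade systems with one distributed force are robust in the same way [11, 13]. The reason is that Carleman estimates tolerate bounded potentials. We show that systems with fewer boundary controls than equations behave very differently.

Let $N\ge2$ and $\alpha\in[0,2)$, and consider
$$
\begin{cases}
y_t-(x^\alpha y_x)_x=Ay+f(y)&\text{in }Q_T=(0,T)\times(0,1),\\
y(t,1)=Bv(t)&\text{in }(0,T),\\
y(t,0)=0\ \text{ if }\alpha<1,\qquad (x^\alpha y_x)(t,0)=0\ \text{ if }\alpha\ge1&\text{in }(0,T),\\
y(0,\cdot)=y_0 .
\end{cases}\tag{1.1}
$$
Here $A\in\mathbb R^{N\times N}$, $B\in\mathbb R^{N\times m}$, $v\in L^2(0,T)^m$ and $y_0\in H^{-1}_\alpha(0,1)^N$. Throughout, $f:\mathbb R^N\to\mathbb R^N$ is globally Lipschitz and $f(0)=0$. The system is *locally null controllable* at time $T$ if every sufficiently small $y_0$ admits a control with $y(T)=0$.

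The eigenvalues of the scalar diffusion operator are $\lambda_n=\kappa^2j_{\nu,n}^2$, where $\kappa=\frac{2-\alpha}2$, $\nu=\frac{|1-\alpha|}{2-\alpha}$, and $j_{\nu,n}$ are the positive zeros of the Bessel function $J_\nu$. When $m=1$ and $A$ has simple eigenvalues $\mu_1,\dots,\mu_N$, the linear problem is governed by the conditions
$$
\operatorname{rank}[B|AB|\cdots|A^{N-1}B]=N,\qquad\text{the numbers }\Lambda_{n,i}=\lambda_n-\mu_i\text{ are pairwise distinct}.\tag{1.2}
$$
For $\alpha=0$ this is due to Fernández-Cara, González-Burgos and de Teresa [9] when $N=2$, and to [1] in general. The bound $Ce^{M/T}$ for the control cost was obtained in [4].

The source term method of Liu, Takahashi and Tucsnak [16], surveyed in [17], turns such a bound into a local result for nonlinearities of power type. González-Burgos and Sousa-Neto [12] applied it to a phase-field system. Arias, Hajjaj and Sbai [2], whose paper is our starting point, applied it to (1.1) with $N=2$ and $f$ of quadratic size in $y_2$. The semilinear problem with a single boundary control is otherwise little understood, and is listed as open in [15].

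Two basic questions remain. Does controllability of the linearization imply local null controllability for every $C^1$ nonlinearity, as it does for ordinary differential equations? Is the system globally controllable when $f$ is smooth with a small Lipschitz constant? We answer both in the negative, and we find the exact regularity at which the first answer changes.

A *gauge* is a continuous nondecreasing function $w:[1,\infty)\to[1,\infty)$ with $w(2s)\le Cw(s)$. Let $\operatorname{Lip}(f;r)$ be the Lipschitz constant of $f$ on $\{|y|\le r\}$. We write $f\in\mathcal C_w$ if
$$
\operatorname{Lip}(f;r)\le\omega(r):=\exp\big(-w(\log\log(1/r))\big)\quad\text{for all small }r>0 .
$$

**Theorem 1.1.** *Let $m=1$, let $A$ have simple eigenvalues, and assume (1.2). For any gauge $w$ the following are equivalent.*

*a) $\displaystyle\int_1^\infty\frac{ds}{w(s)}<\infty$.*

*b) For every $f\in\mathcal C_w$, system (1.1) is locally null controllable at every time $T>0$.*

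*c) For every $f\in\mathcal C_w\cap C^1$, some $y_0\ne0$ can be driven to zero in some time.*

Thus the modulus $\exp(-(\log\log\frac1r)^{1+\delta})$ suffices for every $\delta>0$, while $(\log\frac1r)^{-p}$ does not suffice for any $p$.

The negative results require no assumption on $A$. Call a gauge *regular* if $w\in C^1$, $w(s)\ge s$ and $w'\le Cw$. For such $w$ put
$$g_w(r)=\exp\big(-w(\log\log(e^e+1/r))\big),\qquad g_w(0)=0 .$$

**Theorem 1.2.** *Let $A$ be arbitrary, let $\operatorname{rank}B<N$, and let $\mathbf e$ be a unit vector with $B^*\mathbf e=0$. Let $\varepsilon>0$ and*
$$f(y)=\varepsilon\,g(|y|)\,|y|\,\mathbf e,\tag{1.3}$$
*where either $g\equiv1$, or $g=g_w$ for a regular gauge with $\int_1^\infty ds/w=\infty$. If a solution of (1.1) satisfies $y(T)=0$, then $y\equiv0$ in $Q_T$. In particular $y_0=0$ and $Bv=0$.*

**Theorem 1.3.** *Let $A,B,\mathbf e,\varepsilon$ be as in Theorem 1.2, and suppose that $f(y)-\varepsilon|y|\mathbf e$ is bounded. For every $T>0$ and every nonzero $y_*\in L^2(0,1)^N$ there are $c,M_0>0$ such that the solution with $y_0=My_*$ satisfies*
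$$\|y(T)\|_{H^{-1}_\alpha}\ge cM\qquad\text{for all }M\ge M_0\text{ and all }v\in L^2(0,T)^m .$$
*Hence (1.1) is neither null nor approximately controllable at any time.*

An example is the analytic function $f(y)=\varepsilon(\sqrt{1+|y|^2}-1)\mathbf e$. Under the hypotheses of Theorem 1.1, this system is locally null controllable at every time and globally null controllable at no time, however small $\varepsilon$ is.

To our knowledge, the three theorems are new already for $\alpha=0$ and $N=2$. The quadratic obstructions of Beauchard and Marbach [3] concern a direction missed by the linearization, whereas here the linearization may be null controllable. Our counterexamples depend on all components of $y$, so they lie outside the class considered in [2].

The obstruction works as follows. A solution that reaches zero must at some moments decay at a large and rapidly increasing rate $k^2$. At those moments it concentrates near $x=1$. Since $\mathbf e\cdot y$ vanishes there, the integral of $e^{k^2t}|y|$ against $\sin k\rho$ must be almost zero, where $\rho$ is the intrinsic distance to $x=1$. The key point is that this integral is coercive, although the sine changes sign (Proposition 3.3).

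### Plan of the paper

Section 2 collects preliminary material. Section 3 contains a Carleman estimate and the coercivity inequality. In Section 4 we control the linear system with a source term. The three theorems are proved in Section 5, and two technical lemmas in the Appendix.

## 2. Preliminary results

### 2.1. Functional framework

Let $\mathcal Ly=-(x^\alpha y_x)_x$, with the homogeneous boundary conditions of (1.1). It is self-adjoint in $L^2(0,1)$. Its form domain is $H^1_\alpha(0,1)$, with dual $H_\alpha^{-1}(0,1)$. Put
$$R=1/\kappa\ge1,\qquad r=x^\kappa/\kappa,\qquad\rho=R-r,\qquad u=x^{\alpha/4}y.\tag{2.1}$$
The map $y\mapsto u$ is unitary from $L^2(dx)$ to $L^2(d\rho)$. It transforms $\mathcal L$ into $\mathcal H=-\partial_\rho^2+\mathcal V$, where $\mathcal V=(\nu^2-\frac14)r^{-2}$.

A gauge grows at most polynomially. By monotonicity, $\int^\infty ds/w<\infty$ implies $w(s)/s\to\infty$. For any gauge $w$, the function
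$$\widetilde w(s)=s+\int_s^{s+1}w\tag{2.2}$$
is a regular gauge, and $s+w\le\widetilde w\le s+Cw$. It follows that $\int^\infty ds/w$ and $\int^\infty ds/\widetilde w$ converge together, and that $\widetilde w\le Cw$ when they do.

For $g=g_w$ with $w$ regular, let $W(\ell)=-\log g(e^{-\ell})$, $\ell\in\mathbb R$. Then $W'$ is nonnegative and bounded, and
$$W(\ell)\le Cw(\log\ell),\qquad W'(\ell)\le\ell^{-0.95}\qquad\text{for large }\ell.\tag{2.3}$$
In particular, (1.3) is then of class $C^1$, with $|Df(y)|\le C\varepsilon g(|y|)$. For $g\equiv1$ we set $W=0$.

### 2.2. Well-posedness

For $F\in L^2(Q_T)^N$, the linear problem
$$y_t+\mathcal Ly=Ay+F,\qquad y(t,1)=Bv(t),\qquad y(0)=y_0\tag{2.4}$$
has a unique solution by transposition in $L^2(Q_T)^N\cap C([0,T];H_\alpha^{-1}(0,1)^N)$, which depends continuously on the data. See [9] and [2, Proposition 2.2]; the size of the system plays no role. Picard iteration gives the same for (1.1).

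If $\varphi$ is smooth, has compact support in $(0,T)\times(0,1]$ and vanishes at $x=1$, then
$$\iint y\cdot(-\varphi_t+\mathcal L\varphi-A^*\varphi)=\iint F\cdot\varphi-\int_0^TBv\cdot\varphi_x(t,1)\,dt.\tag{2.5}$$
After multiplication by cutoffs vanishing near $t=0$ and near $x=1$, the solution belongs to $H^1(L^2)\cap L^2(D(\mathcal L))$.

We use three standard facts. The first is the scalar maximum principle. The second is Kato's inequality $(\partial_t-\partial_\rho^2)|u|\le|u_t-u_{\rho\rho}|$ for vector-valued $u$. The third is interior regularity: if $|u_t-u_{\rho\rho}|\le C|u|+|h|$ in a backward parabolic cylinder $\mathcal Q_\delta$ of radius $\delta\le1$, then
$$\|u\|_{L^2(\mathcal Q_{\delta/2})}+\|u_\rho\|_{L^2(\mathcal Q_{\delta/2})}\le C\delta^{-C}\big(\|u\|_{L^1(\mathcal Q_\delta)}+\|h\|_{L^2(\mathcal Q_\delta)}\big).\tag{2.6}$$
When $h=0$, the same bound holds for $\|u\|_{L^\infty(\mathcal Q_{\delta/2})}$.

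## 3. Spectral properties of the operators

### 3.1. The scalar degenerate operator

By [14, 18], the functions
$$\Phi_n(x)=\frac{\sqrt{2\kappa}}{|J_\nu'(j_{\nu,n})|}\,x^{\frac{1-\alpha}2}J_\nu(j_{\nu,n}x^\kappa)$$
form an orthonormal basis of eigenfunctions of $\mathcal L$. We have $j_{\nu,n}\asymp n$, $|J'_\nu(j_{\nu,n})|\asymp n^{-1/2}$ and $|J_\nu(z)|\le C|z|^\nu e^{|\Im z|}$; see [20]. Therefore
$$\lambda_n\asymp n^2,\qquad|\Phi_n'(1)|\asymp n,\qquad\|\Phi_n\|_\infty\le Cn^{\nu+1/2}.\tag{3.1}$$

The next lemma is a Bessel version of the Gaussian Carleman estimates of Poon [19] and Escauriaza [6]. The proof by a spectral gap follows [5].

**Lemma 3.1.** *Let $\tau=T'-t$ and $a\in\frac{\nu+1}2+\mathbb Z$. Let $u\in H^1(L^2)\cap L^2(D(\mathcal H))$ have compact support in $\{\tau>0,\ 0\le r<R\}$. Then*
$$\|\tau^{-a}e^{-r^2/8\tau}u\|_{L^2}\le2\,\|\tau^{1-a}e^{-r^2/8\tau}(u_t+\mathcal Hu)\|_{L^2}.$$

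*Proof.* Extend $u$ by zero for $r\ge R$. Put $z=r/\sqrt\tau$, $s=-\log\tau$ and $U=\tau^{3/4-a}e^{-z^2/8}u$. A computation gives
$$U_s+\big(\mathcal K-a+\tfrac12\big)U=\tau^{7/4-a}e^{-z^2/8}(u_t+\mathcal Hu),\qquad\mathcal K=-\partial_z^2+\frac{\nu^2-1/4}{z^2}+\frac{z^2}{16}.$$
The Laguerre functions $z^{\nu+1/2}e^{-z^2/8}L_j^{(\nu)}(z^2/4)$, $j\ge0$, form an orthogonal basis of $L^2(0,\infty)$. They are eigenfunctions of $\mathcal K$ with eigenvalues $j+\frac{\nu+1}2$. Like the eigenfunctions of $\mathcal H$, they equal $z^{\nu+1/2}$ times an entire function of $z^2$, so pairing with them produces no boundary term at $0$.

Every eigenvalue of $\mathcal K-a+\frac12$ has modulus at least $\frac12$. Expand in this basis, apply Plancherel's theorem in $s$, and use $ds\,dz=\tau^{-3/2}dt\,dr$. ∎

### 3.2. The operator $\partial_s-\partial_X^2-1$ on a half-line

Let $\sigma=\sqrt{i\xi-1}$, with $\Re\sigma>0$ for real $\xi\ne0$. Define kernels $p(s)$ and $G_\eta(s)$, $\eta>0$, by their Fourier transforms:
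$$\widehat p(\xi)=-e^{-\pi\sigma},\qquad\widehat G_\eta(\xi)=\frac{e^{-\sigma|\eta-\pi|}-e^{-\sigma(\eta+\pi)}}{2\sigma}.$$

**Lemma 3.2.** *The function $p$ is a probability density, and $p\ge c_0\,p*p$ for some $c_0\in(0,1)$. Moreover, $\int_0^{X_1}\|G_\eta\|_{L^1}d\eta\le C\log X_1$ for $X_1\ge2$.*

The proof is in the Appendix. For functions on $\mathbb R\times(0,\infty)$ put
$$\|Z\|_*=\iint\min(X,1)\,|Z(s,X)|\,ds\,dX .$$

**Proposition 3.3.** *Let $Z\in L^2(\mathbb R\times(0,\infty))^N$ have bounded support contained in $\{X\le X_1\}$, where $X_1\ge2$. Suppose that $F=Z_s-Z_{XX}-Z\in L^2$. Then, with absolute constants $c,C>0$,*
$$\iint|Z|\sin X\,ds\,dX\ \ge\ \frac c{X_1}\|Z\|_*-C\log X_1\,\|F\|_* .$$

No boundary condition is imposed at $X=0$.

*Proof.* Write $Z(X)=Z(\cdot,X)$ and $\mathsf m(X)=\|Z(X)\|_{L^1}$. The equation $-\widehat Z_{XX}+\sigma^2\widehat Z=\widehat F$, solved on $(X,\infty)$, gives
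$$Z(X+\pi)=-p*Z(X)+E(X),\qquad E(X)=\int_0^\infty G_\eta*F(X+\eta)\,d\eta.\tag{3.2}$$
Let $\epsilon(X)=\|E(X)\|_{L^1}$. By Lemma 3.2,
$$\mathcal E:=\int_0^\infty\min(X,1)\,\epsilon(X)\,dX\le C\log X_1\,\|F\|_* .$$

The function $p-c_0\,p*p$ is nonnegative and has mass $1-c_0$. Hence
$$\mathsf m(X+\pi)\le c_0\|p*p*Z(X)\|_{L^1}+(1-c_0)\mathsf m(X)+\epsilon(X).$$
Applying (3.2) twice gives $\|p*p*Z(X)\|_{L^1}\le\mathsf m(X+2\pi)+\epsilon(X)+\epsilon(X+\pi)$. Therefore
$$\mathsf m(X)-\mathsf m(X+\pi)\ge c_0\big(\mathsf m(X)-\mathsf m(X+2\pi)\big)-2\epsilon(X)-\epsilon(X+\pi).$$
Sum this over the points $X+2\pi j$, $j\ge0$, multiply by $\sin X$, and integrate over $(0,\pi)$. The first term on the right telescopes, so
$$\iint|Z|\sin X\ge c_0I_0-2\mathcal E,\qquad I_0:=\int_0^\pi\mathsf m(X)\sin X\,dX.\tag{3.3}$$

It remains to bound $\|Z\|_*$ in terms of $I_0$. Since $\mathsf m(X+\pi)\le\mathsf m(X)+\epsilon(X)$, we have $\int_0^\infty\mathsf m\,|\sin X|\le CX_1(I_0+\mathcal E)$.

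Kato's inequality gives $\mathsf m''+\mathsf m\ge-\|F(X)\|_{L^1}$. Testing with $\sin(1-|\cdot-X|)$ on $[X-1,X+1]$, we obtain for $X>1$
$$2\cos(1)\,\mathsf m(X)\le\mathsf m(X-1)+\mathsf m(X+1)+\int_{X-1}^{X+1}\|F(\eta)\|_{L^1}d\eta .$$
We use this where $X$ is within $1/4$ of a positive multiple of $\pi$. Elsewhere $\min(X,1)\le C|\sin X|$. Consequently
$$\|Z\|_*\le CX_1(I_0+\mathcal E)+C\|F\|_* .$$
Together with (3.3), this proves the proposition. ∎

## 4. Boundary controllability of the linear system

In this section the hypotheses of Theorem 1.1 are in force. We use the moment method of Fattorini and Russell [8], with biorthogonal functions that are sharply localized in time. The following lemma is proved in the Appendix.

**Lemma 4.1.** *Let $n$ be large, $k=\sqrt{\lambda_n}$ and $1\le H\le k^{1/2}$. For each $i$ there is a continuous function $Q_{n,i}$, supported in $[-k^{-1/2},k^{-1/2}]$, such that*
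$$\int Q_{n,i}(t)\,e^{(\Lambda_{l,j}-\Lambda_{n,i})t}dt=\delta_{nl}\delta_{ij}\quad\text{for all }l,j,\qquad|Q_{n,i}(t)|\le k^Ce^{CH-Hk^2t^2}.$$
*Here $C$ depends only on $\alpha$ and $A$. For every fixed $(n,i)$, the moment identities also have a continuous solution supported in an arbitrarily small neighbourhood of $0$.*

Let $w$ be a regular gauge, let $0<T\le\int_1^\infty ds/w<\infty$, and let $0<\beta\le1$. Define $\phi$ and $H$ on $[0,T)$ by
$$\int_{\log\phi(t)}^\infty\frac{ds}{w(s)}=\beta(T-t),\qquad H(t)=\beta\,w(\log\phi(t)).$$
With $C$ independent of $\beta$,
$$\phi'=H\phi,\qquad0\le H'\le CH^2,\qquad0\le\phi''\le CH\phi'.\tag{4.1}$$
As $t\to T$,
$$\phi\to\infty,\qquad H\to\infty,\qquad\log\phi'=o(H),\qquad H\le(\log\phi)^C.\tag{4.2}$$
By (4.1), $1/H$ is Lipschitz. Hence there is $c>0$, independent of $\beta$, such that for $t$ near $T$ the interval $|t'-t|\le c/H(t)$ lies in $(0,T)$. On this interval, $H$ and $\phi'$ vary by factors bounded independently of $\beta$.

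**Proposition 4.2.** *There is $K$, independent of $\beta$, with the following property. For each $\beta$ there are a constant $C_\beta$ and a linear map $(y_0,F)\mapsto v$ such that the solution of (2.4) satisfies*
$$|v(t)|+\|y(t)\|_\infty\le C_\beta\,e^{-\phi(t)+KH(t)}\big(\|y_0\|_\infty+\|e^\phi F\|_{L^\infty(Q_T)}\big),\qquad0<t<T,$$
*whenever the right side is finite. In particular $y(T)=0$.*

*Proof.* Normalize the last bracket to be $1$. The constants $K_j$ below do not depend on $\beta$.

*The control.* By the rank condition there is a basis $V_i$ of $\mathbb C^N$ with $A^*V_i=\mu_iV_i$ and $V_i\cdot B=1$, the product being bilinear. Let $c_{n,i}$ and $F_{n,i}$ be the pairings of $y$ and $F$ with $V_i\Phi_n$. Then
$$c_{n,i}'+\Lambda_{n,i}c_{n,i}=F_{n,i}-\Phi_n'(1)v.\tag{4.3}$$

For large $n$, define $t_n$ by $\phi'(t_n)=\lambda_n$, and let $k_n=\sqrt{\lambda_n}$. By (4.2), $H(t_n)k_n^{-1/2}\to0$. So, for some $K_1\ge1$,
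$$\phi(t)\le\phi(t_n)+\lambda_n(t-t_n)+K_1H(t_n)k_n^2(t-t_n)^2\qquad\text{if }|t-t_n|\le k_n^{-1/2}.\tag{4.4}$$
Take $Q_{n,i}$ from Lemma 4.1 with parameter $K_1H(t_n)$. For the finitely many remaining $n$, take $t_n=T/2$ and $Q_{n,i}$ supported in $[-T/4,T/4]$. Set
$$v(t)=\sum_{n,i}\frac{\gamma_{n,i}}{\Phi_n'(1)}e^{-\Lambda_{n,i}t}Q_{n,i}(t-t_n),\qquad\gamma_{n,i}=c_{n,i}(0)+\int_0^Te^{\Lambda_{n,i}t}F_{n,i}(t)\,dt .$$

For large $n$, the function $\lambda_nt-\phi(t)$ is maximal at $t_n$. Hence $|\gamma_{n,i}|\le C_\beta e^{\lambda_nt_n-\phi(t_n)}$. By (4.4), the corresponding term of the series is at most $C_\beta k_n^Ce^{-\phi(t)+CK_1H(t_n)}$.

If this term is nonzero at time $t$, then $k_n^2\asymp\phi'(t)$ and $H(t_n)\asymp H(t)$. In particular, at most $C\sqrt{\phi'(t)}$ such terms are nonzero. By (4.2), any fixed power of $\phi'$ is at most $C_\beta e^H$. The series of absolute values is therefore bounded by $C_\beta e^{-\phi+K_2H}$. Termwise integration in (4.3) gives $c_{n,i}(T)=0$ for all $n,i$.

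*The modes.* We claim that
$$|c_{n,i}(t)|\le C_\beta\,n\,e^{-\phi(t)+K_3H(t)}.\tag{4.5}$$
If $\lambda_n\ge\phi'(t)$, integrate (4.3) from $0$ to $t$. For $t'\le t$ we have $\lambda_n(t'-t)-\phi(t')\le-\phi(t)$ and $H(t')\le H(t)$, which gives (4.5).

If $\lambda_n<\phi'(t)$, integrate from $t$ to $T$. It suffices to show that, for $t'>t$,
$$K_2H(t')-\big[\phi(t')-\phi(t)-\phi'(t)(t'-t)\big]\le K_3H(t)+C_\beta .$$
Write $\phi(t')=e^d\phi(t)$. If $d\le2$, the bracket is nonnegative and $H(t')\le CH(t)$ by doubling. If $d\ge2$, we use $H(t)(t'-t)\le d$. The bracket is then at least $\phi(t)(e^d-1-d)\ge\phi(t')/2$, and $K_2H-\phi/2$ is bounded above. This proves (4.5).

*The state.* Away from $t=T$, the required estimate follows from the maximum principle for the components of $e^{-tA}y$. Near $T$, let $\theta=1/\phi'(t)$. The same principle on $(t-\theta,t)$ gives
$$\|y(t)\|_\infty\le C\sum_{n,i}e^{-\theta\lambda_n}\|\Phi_n\|_\infty|c_{n,i}(t-\theta)|+C\sup_{(t-\theta,t)}\big(|v|+\|F\|_\infty\big).$$
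Since $\phi(t-\theta)\ge\phi(t)-1$, the estimate follows from (3.1), (4.2) and (4.5). Finally, we replace $v$ and $y$ by their real parts. ∎

## 5. Boundary controllability of the nonlinear system

### 5.1. Proof of Theorem 1.1

Clearly b) implies c).

Suppose that a) fails, and consider (1.3) with $g=g_{\widetilde w}$. This $f$ is $C^1$, and $\operatorname{Lip}(f;r)\le C\varepsilon\,\omega(r)/\log(1/r)$ for small $r$. So $f\in\mathcal C_w$. Since $\int^\infty ds/\widetilde w=\infty$, Theorem 1.2, proved below, shows that c) fails.

Now assume a), and let $f\in\mathcal C_w$. We may take $T$ small, since controls can be extended by zero.

We may also assume that $y_0$ is small in $L^\infty$. Indeed, let $v=0$ on an initial interval. There $\|y\|_{L^2}\le C\|y_0\|_{H^{-1}_\alpha}$, so $y(t_1)$ is small in $L^2$ at some $t_1$ in the first half of the interval. Afterwards $|y(t)|\le e^{(t-t_1)(C-\mathcal L)}|y(t_1)|$, and $e^{-t\mathcal L}$ maps $L^2$ into $L^\infty$ by (3.1).

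Apply Proposition 4.2 with the gauge $\widetilde w$. There is $c_1>0$ such that $w(\log(\phi/2))\ge c_1\widetilde w(\log\phi)$ for large $\phi$. Fix $\beta=\min(1,c_1/(K+1))$. Then
$$\operatorname{Lip}(f;e^{-\phi(t)/2})\le e^{-(K+1)H(t)}\qquad\text{for }t\text{ near }T.\tag{5.1}$$

Let $\|y_0\|_\infty\le\delta$. On the ball $\|e^\phi F\|_\infty\le\delta$, consider the map $F\mapsto f(y)$, where $y$ is the controlled solution of Proposition 4.2. We have $\|y(t)\|_\infty\le C'\delta e^{-\phi(t)/2}$. The map therefore has Lipschitz constant at most
$$q(\delta)=C_\beta\sup_{0\le t<T}e^{KH(t)}\operatorname{Lip}\big(f;C'\delta e^{-\phi(t)/2}\big),$$
and its values have norm at most $2\delta q(\delta)$. By (5.1) and $\operatorname{Lip}(f;0^+)=0$, we have $q(\delta)\to0$ as $\delta\to0$. For small $\delta$ there is a fixed point, and it gives a solution of (1.1) with $y(T)=0$. ∎

### 5.2. Rapidly accelerating decay is impossible

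Let $A,B,\mathbf e,\varepsilon$ be as in Theorem 1.2. We consider solutions on a half-line of times, vanishing for large $t$, of
$$y_t+\mathcal Ly=Ay+\varepsilon g(|y|)|y|\mathbf e+h,\qquad y(t,1)=Bv(t),\tag{5.2}$$
with $h$ and $v$ square integrable. In the variables (2.1), put
$$\mathcal N(t)=\int_t^\infty\!\!\int_0^R\rho\,|u|\,d\rho\,dt'+\|u\|_{L^2((t,\infty)\times(R/2,R))}.$$
This function is continuous and nonincreasing.

**Proposition 5.1.** *Let $w$ be a regular gauge and $t_*>0$. There is no sequence of solutions of (5.2), with associated numbers $t_0$, $L$, $H$ and $k=\sqrt{LH}$, such that*
$$L\to\infty,\qquad H/w(\log L)\to\infty,\qquad\mathcal N_0:=\mathcal N(t_0)>0,$$
$$\mathcal N(t)\le\mathcal N_0\exp\big(-L(e^{H(t-t_0)}-1)\big)\qquad\text{for all }t\ge t_0-t_*,\tag{5.3}$$
*and such that one of the following holds along the sequence:*

*(i) $g=g_w$, $h=0$ and $\mathcal N_0=e^{-L}$;*

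*(ii) $g\equiv1$ and $\|h\|_{L^2}\le e^{-k^3}\mathcal N_0$.*

*Proof.* Suppose that such a sequence exists. We omit its index. All estimates are meant for sufficiently late terms, with uniform constants.

**Step 1: parameters.** Let $\Omega=w(\log k)$. Then $\log k\le\Omega\le(\log k)^C$ and $\Omega\le w(\log L)+w(\log H)=o(H)$. Put $\Omega_1=\min(\Omega^2,\sqrt{H\Omega})$, so that
$$\Omega_1/\Omega\to\infty,\qquad\Omega_1=o(H),\qquad\Omega_1\le(\log k)^C .$$
Call a quantity *negligible* if it is $O(e^{-c\Omega_1})$ for some $c>0$. This property is preserved under multiplication by $k^C$ or by $e^{C\Omega}$.

After passing to a subsequence, we are in one of two cases.

- Case A: $L\ge k^{1/10}$. Put $\tau_0=30/H+L^{1/4}/k$.
- Case B: $L<k^{1/10}$. Put $\tau_0=k^{-11/10}$.

Set
$$S=\sqrt L\,\Omega_1,\qquad X_0=k\tau_0\Omega_1,\qquad D=H\tau_0,\qquad b=\frac{R^2}{8\tau_0}.$$
In Case A we have $L^{1/4}\le X_0\le L^{0.6}$, $S\le L^{0.6}$ and $k^4\tau_0^3\ge L^{3/2}$. In Case B we have $k^{-1/10}\le X_0\to0$, $S\le k^{0.06}$ and $D\ge k^{0.8}$.

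Since $LD=k^2\tau_0$, it follows in both cases that
$$\tau_0\ge k^{-11/10},\qquad\frac{X_0}k=\tau_0\Omega_1\to0,\qquad D\ge30,\qquad b\le LD^2,\qquad\frac{S^2}{k^4\tau_0^3}\to0.\tag{5.4}$$
Choose $a\in\frac{\nu+1}2+\mathbb Z$ with $0\le a-LD-b<1$. Then $\max(L,b)\le a\le\min(3LD^2,k^2)$.

Introduce the rescaled variables
$$s=k^2(t-t_0),\qquad X=k\rho,\qquad Y=\frac{e^su}{k^4\mathcal N_0}.$$
The function $Y$ solves
$$Y_s-Y_{XX}-Y=k^{-2}\big[(A-\mathcal V)Y+\varepsilon g(|y|)|Y|\mathbf e\big]+\widetilde h,\tag{5.5}$$
where $\widetilde h$ is negligible in $L^2(|s|\le3S)$.

**Step 2: concentration near the control.** We claim that
$$\|Y\|_{L^2(|s|\le3S,\ X\ge X_0)}\quad\text{and}\quad\|Y_X\|_{L^2(|s|\le2S,\ 2X_0\le X\le3X_0)}\quad\text{are negligible}.\tag{5.6}$$

Let $z=(t-t_0)/\tau_0$ and $\tau=\tau_0(1-z)$. Consider the weight $\Xi=(\tau/\tau_0)^{-a}e^{b-r^2/8\tau}$. It satisfies
$$\log\Xi=-(a-b)\log(1-z)-b\,\vartheta(z)+\frac{\rho(2R-\rho)}{8\tau},\tag{5.7}$$
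where $\vartheta(z)=\frac z{1-z}+\log(1-z)$ is nonnegative and is $O(z^2)$ near $0$.

Let $\chi(z)$ be a cutoff equal to $1$ on $[-30,\frac12]$ and supported in $(-31,\frac34)$. Let $\zeta(\rho)$ be a cutoff equal to $0$ for $\rho\le k^{-2}$ and to $1$ for $\rho\ge2k^{-2}$. Apply Lemma 3.1 to $\chi\zeta u$. Since $\tau\le32\tau_0\to0$, the terms $Au$ and $\varepsilon g|u|\mathbf e$ are absorbed by the left side.

To estimate the commutators, divide the time support into at most $k^4$ intervals $(t,t+k^{-4})$. On each of them, (2.6) and the definition of $\mathcal N$ give
$$\|u\|_{L^2(k^{-2}\le\rho\le R)}+\|u_\rho\|_{L^2(k^{-2}\le\rho\le R/2)}\le k^C\big(\mathcal N(t-k^{-4})+\|h\|_{L^2}\big).$$
Over a time $2k^{-4}$, the weight changes by a bounded factor, because $|\partial_t\log\Xi|\le Ca/\tau_0\le k^4$. There are four contributions.

1. On the support of $\zeta'$, (5.7) gives
$$\log\Xi\le-LD\log(1-z)+C\le L(e^{Dz}-1)+C .$$
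The last inequality holds for $z\le\frac34$ and $D\ge2$, as one sees by comparing derivatives. Since $Dz=H(t-t_0)$, (5.3) gives $\Xi\mathcal N\le C\mathcal N_0$.

2. For $-31\le z\le-30$ we have $\Xi\le31^{-a}e^b\le e^{-2a}$, while $\mathcal N(t-k^{-4})\le e^L\mathcal N_0\le e^a\mathcal N_0$.

3. For $\frac12\le z\le\frac34$ we have $\Xi\le e^{3a}\le e^{9LD^2}$, while $\mathcal N(t-k^{-4})\le\mathcal N_0\exp(-L(e^{D/3}-1))$. Here $e^{D/3}-1\ge9D^2$, because $D\ge30$.

4. The terms containing $h$ are at most $k^Ce^{3k^2}\|h\|_{L^2}\le\mathcal N_0$.

Altogether, $\|\Xi\chi\zeta u\|_{L^2}\le k^C\mathcal N_0$.

On the set $\{|s|\le3S,\ X\ge X_0\}$, (5.4) gives $z\to0$, $bz^2\to0$ and $\chi\zeta=1$. Since $LDz=s$, (5.7) yields $\log\Xi\ge s-1+\Omega_1/16$ there. This proves the first assertion of (5.6). The second follows by applying (2.6) to (5.5).

**Step 3: size of $Y$.** We have $e^\theta-1-\theta\ge\frac13\min(\theta^2,|\theta|)$ for real $\theta$. Hence (5.3) implies
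$$\int_{s_1}^{s_1+1}\!\!\int_0^{kR}X|Y|\,dX\,ds\le\exp\Big(1-\tfrac13\min\big(s_1^2/L,|s_1|\big)\Big),\qquad|s_1|\le3S.\tag{5.8}$$
In particular, the integral of $X|Y|$ over $S\le|s|\le2S$ is negligible.

On the other hand, (5.3) gives $\mathcal N(t_0)-\mathcal N(t_0+S/k^2)\ge(1-e^{-S})\mathcal N_0$. By (5.6), the region $X\ge X_0$ contributes only $o(\mathcal N_0)$ to this difference. Therefore
$$\int_0^S\!\!\int_0^{X_0}X|Y|\,dX\,ds\ge\frac12.\tag{5.9}$$

**Step 4: a test function that does not see the control.** Let $\psi$ solve
$$\psi''+\psi=k^{-2}(\mathcal V-A^*)\psi,\qquad\psi(0)=0,\quad\psi'(0)=\mathbf e .$$
On $[0,3X_0]$ the potential $\mathcal V$ is bounded. Duhamel's formula gives, on this interval,
$$|\psi(X)-\mathbf e\sin X|\le Ck^{-2}X,\qquad|\psi|\le C\min(X,1),\qquad|\psi'|\le C.\tag{5.10}$$

Let $\eta=\eta_1(s)\eta_2(X)$ be a cutoff with values in $[0,1]$, equal to $1$ on $\{|s|\le S,\ X\le2X_0\}$ and supported in $\{|s|\le2S,\ X\le3X_0\}$. Test (5.5) with $\eta\psi$. The boundary term in (2.5) vanishes, because $B^*\mathbf e=0$. The terms with derivatives of $\eta$ are negligible by (5.6) and (5.8). Consequently
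$$I:=\iint\eta\,g(|y|)\,|Y|\,(\mathbf e\cdot\psi)\,ds\,dX\quad\text{is negligible}.\tag{5.11}$$

In situation (i) we have $|y|=x^{-\alpha/4}k^4e^{-L-s}|Y|$, with $1\le x^{-\alpha/4}\le2$ on $\operatorname{supp}\eta$. So, by (2.3), on that support
$$|Y|\ge k^{-10}\quad\Longrightarrow\quad g(|y|)\ge e^{-W(L+s+6\log k)}\ge e^{-C\Omega}.\tag{5.12}$$
In situation (ii) this implication is trivial.

**Step 5: contradiction in Case B.** Here $X_0\to0$, so $\mathbf e\cdot\psi\ge X/2$ on $\operatorname{supp}\eta$. By (5.9) and (5.12),
$$I\ge\tfrac12e^{-C\Omega}\int_0^S\!\!\int_0^{X_0}X\big(|Y|-k^{-10}\big)\,dX\,ds\ge\tfrac18e^{-C\Omega}.$$
This contradicts (5.11).

**Step 6: contradiction in Case A.** Put
$$\varpi(s)=e^{W(L)-W(L+s)},\qquad Z=\eta\varpi Y,\qquad\Gamma=e^{W(L)}\eta\,g(|y|)|Y| .$$
By (2.3) and $S\le L^{0.6}$, we have $\varpi=1+o(1)$ and $|\varpi'/\varpi|\le L^{-0.9}$ for $|s|\le2S$. We claim that
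$$\Gamma\ge(1-L^{-0.9})|Z|-2k^{-10}\ \text{ everywhere},\qquad\Gamma\le(1+L^{-0.9})|Z|\ \text{ for }X\ge1.\tag{5.13}$$

In situation (ii) this is clear, since $\Gamma=|Z|$. In situation (i), the first inequality follows from (5.12), (2.3) and $\log k\le10\log L$. For the second, (5.8) and the interior $L^\infty$ estimate give $|Y|\le C$ on $\operatorname{supp}\eta\cap\{X\ge1\}$. Thus $g(|y|)\le e^{-W(L+s-5\log k)}$ there, and (2.3) applies again.

Since $\mathbf e\cdot\psi\ge0$ on $[0,1]$, (5.10) and (5.13) give
$$e^{W(L)}I\ge\iint|Z|\sin X-C\big(L^{-0.9}+X_0k^{-2}\big)\|Z\|_*-Ck^{-7}.$$
By (5.5), (5.6) and (5.8),
$$\|Z_s-Z_{XX}-Z\|_*\le CL^{-0.9}\|Z\|_*+\text{a negligible term}.$$

Now apply Proposition 3.3 with $X_1=3X_0$. Because $X_0\le L^{0.6}$ and $X_0=o(k)$,
$$L^{-0.9}\log X_1+X_0k^{-2}=o(1/X_0).$$
Moreover, $\|Z\|_*\ge1/(4X_0)$ by (5.9). Hence
$$e^{W(L)}I\ge\frac c{X_0}\|Z\|_*-Ck^{-7}\ge c'k^{-2}.$$
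Since $W(L)\le C\Omega$, this again contradicts (5.11). ∎

### 5.3. Proof of Theorem 1.2

We choose the Carleman parameter according to the solution, in the spirit of Wolff [21]. If $g\equiv1$, take $w(s)=s$. In either case,
$$\Theta(L)=\int_1^{\log L}\frac{ds}{w(s)}\longrightarrow\infty\qquad\text{as }L\to\infty .$$

Suppose that $y(T)=0$ and $y\not\equiv0$. Extend $y$ and $v$ by zero for $t>T$, so that (5.2) holds with $h=0$. Let $T^*\in(0,T]$ be the first zero of $\mathcal N$. Choose $t_1\in(0,T^*)$ such that $L(t):=-\log\mathcal N(t)\ge e$ on $[t_1,T^*)$.

For $\beta>0$, the function $\Theta(L(t))-\beta t$ tends to $+\infty$ as $t\to T^*$. It therefore has a minimum point $t_0\in[t_1,T^*)$. This is the only place where the divergence of the integral is used.

For each $t\in[t_1,T^*)$ we have $\beta(t-t_0)\le\Theta(L(t))$. Hence $t_0\to T^*$ and $L:=L(t_0)\to\infty$ as $\beta\to\infty$.

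Since $\Theta$ is a concave function of $\log L$,
$$\beta(t-t_0)\le\Theta(L(t))-\Theta(L)\le\frac{\log L(t)-\log L}{w(\log L)}.\tag{5.14}$$
Thus $L(t)\ge Le^{H(t-t_0)}$ on $[t_1,T^*)$, with $H=\beta w(\log L)$. For large $\beta$ this gives (5.3) with $t_*=(T^*-t_1)/2$. Letting $\beta\to\infty$ contradicts Proposition 5.1.

Therefore $y\equiv0$. Then $y_0=0$ by continuity, and $Bv=0$ by (2.5). ∎

### 5.4. Proof of Theorem 1.3

Suppose that there are $M_j\to\infty$ and solutions $y_j$ with $y_j(0)=M_jy_*$ and $\|y_j(T)\|_{H^{-1}_\alpha}=o(M_j)$. Fix a smooth $\chi$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. Extend the controls by zero, and set
$$y_j(T+t)=\chi(t)e^{-t\mathcal L}y_j(T),\qquad t>0 .$$
This extension has $L^2$ norm $o(M_j)$. Since $f(y)-\varepsilon|y|\mathbf e$ is bounded, $y_j$ solves (5.2) with $g\equiv1$ and $\|h_j\|_{L^2}=o(M_j)$.

We first arrange that, for some fixed $t_1<t_2$,
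$$0<\mathcal N_j(t_1)\le C\mathcal N_j(t_2),\qquad\|h_j\|_{L^2}=o(\mathcal N_j(t_1)).\tag{5.15}$$
After passing to a subsequence, there are two possibilities.

*Suppose that $\mathcal N_j(0)/M_j\to\infty$.* Replace $y_j$ by $y_j-M_j\chi(t)e^{-t\mathcal L}y_*$, extended by zero to negative times. This changes $\mathcal N_j(0)$ and $\|h_j\|_{L^2}$ by $O(M_j)$. So (5.15) holds with $t_1=-1$ and $t_2=0$.

*Suppose that $\mathcal N_j(0)\le CM_j$.* Choose $\varphi\in C_c^\infty(0,1)^N$ with $\langle y_*,\varphi\rangle=1$. Kato's inequality, tested with a cutoff equal to $1$ on $\operatorname{supp}\varphi$, gives
$$\sup_{0\le t\le T}\int_{\operatorname{supp}\varphi}|y_j(t)|\,dx\le C\big(M_j+\mathcal N_j(0)\big)\le CM_j .$$
Hence $|\frac d{dt}\langle y_j,\varphi\rangle|\le CM_j$, and $\langle y_j(t),\varphi\rangle\ge M_j/2$ on a fixed interval $[0,2t_2]$. Thus $\mathcal N_j(t_2)\ge cM_j$, and (5.15) holds with $t_1=0$.

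Now let $\beta$ be large, and put $L_j(t)=\beta+\log(\mathcal N_j(t_1)/\mathcal N_j(t))$. Let $t_0$ minimize $\log\log L_j(t)-\beta t$ on $\{t\ge t_1:\mathcal N_j(t)>0\}$. Set $L=L_j(t_0)\ge\beta$ and $H=\beta\log L$.

Comparison with $t=t_2$ gives $\beta(t_2-t_0)\le C$, so $t_0\ge(t_1+t_2)/2$. As in (5.14), with $w(s)=s$, we obtain (5.3) with $t_*=(t_2-t_1)/2$.

Comparison with $t=t_1$ gives $\log\log L\le\log\log\beta+\beta(T+2)$. For fixed $\beta$, the quantities $k$ and $\mathcal N_j(t_1)/\mathcal N_j(t_0)$ are therefore bounded independently of $j$. By (5.15), we can choose $j=j(\beta)$ so that $\|h_j\|_{L^2}\le e^{-k^3}\mathcal N_j(t_0)$. Letting $\beta\to\infty$ contradicts Proposition 5.1 (ii). ∎

## A. Appendix

### A.1. Proof of Lemma 3.2

Fourier inversion gives $p(s)=-\frac{e^s}{2\pi i}\int_{\Re z=-1}e^{sz-\pi\sqrt z}\,dz$. Deform the two halves of this line onto the two sides of the real axis, to the right if $s\le0$ and to the left if $s>0$. We obtain
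$$p(s)=\frac1\pi\int_0^1e^{s(1-q)}\sin(\pi\sqrt q)\,dq\qquad(s\le0),$$
$$p(s)=-\frac1\pi\int_1^\infty e^{s(1-q)}\sin(\pi\sqrt q)\,dq=\frac2\pi\int_0^\infty(1+\theta)e^{-s(2\theta+\theta^2)}\sin(\pi\theta)\,d\theta\qquad(s>0).$$
The first expression is positive. The second is positive for $s\ge\frac12$, because the factor multiplying $\sin\pi\theta$ is then strictly decreasing.

For $0<s\le\frac12$, the Laplace transform of $\sin(\pi\sqrt q)$ gives
$$p(s)=\frac1\pi\int_0^1e^{s(1-q)}\sin(\pi\sqrt q)\,dq-\frac{\sqrt\pi}2s^{-3/2}e^{s-\pi^2/4s}.$$
The first term is at least $2/\pi^2$. The subtracted term increases on $(0,\frac12]$ and is less than $0.03$ at $s=\frac12$. So $p>0$ everywhere, and $\int p=\widehat p(0)=1$.

The function $p$ is continuous, and the formulas above give $p(s)\sim1/(2s^2)$ as $|s|\to\infty$. Hence $p\asymp(1+s^2)^{-1}$. The convolution of two Cauchy densities is a Cauchy density, so $p*p\le Cp$.

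For $G_\eta$ we use Carlson's inequality $\|G\|_{L^1}^2\le C\|\widehat G\|_{L^2}\|\widehat G'\|_{L^2}$. We have
$$|\sigma|\asymp(1+|\xi|)^{1/2},\qquad\Re\sigma\ge c\min(|\xi|,|\xi|^{1/2}),\qquad\sigma'=\frac i{2\sigma}.$$
Although $\sigma$ jumps from $-i$ to $i$ at $\xi=0$, the function $\widehat G_\eta$ is continuous there. Its value is $-\sin\eta$ if $\eta\le\pi$, and $0$ otherwise.

For $\eta\le2\pi$ we have $|\widehat G_\eta|\le e^{-|\eta-\pi|\Re\sigma}/|\sigma|$ and $|\widehat G_\eta'|\le C|\sigma|^{-2}$. Hence $\|G_\eta\|_{L^1}\le C(1+|\log|\eta-\pi||)^{1/4}$.

For $\eta\ge2\pi$, write $\widehat G_\eta=(1-e^{-2\pi\sigma})e^{-\sigma(\eta-\pi)}/(2\sigma)$. Then
$$|\widehat G_\eta|\le C|\xi|e^{-\eta\Re\sigma/2},\qquad|\widehat G_\eta'|\le C(1+\eta|\xi|)e^{-\eta\Re\sigma/2}.$$
The two $L^2$ norms are $O(\eta^{-3/2})$ and $O(\eta^{-1/2})$, so $\|G_\eta\|_{L^1}\le C/\eta$. Integration in $\eta$ completes the proof. ∎

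### A.2. Proof of Lemma 4.1

We follow the classical scheme of a generating function and a multiplier, as in [4, 8].

*The generating function.* Let $\Delta(z)=z^{-\nu/2}J_\nu(\sqrt z/\kappa)$ and $P(z)=\prod_j\Delta(z+\mu_j)$. By (1.2), $P$ is an entire function with simple zeros $\Lambda_{l,j}$.

By the Hankel asymptotics, $J_\nu''=O(n^{-1/2})$ on the unit disc centred at $j_{\nu,n}$. Hence $|J_\nu(j_{\nu,n}+\delta)|\ge cn^{-1/2}|\delta|$ for small complex $\delta$. Since the $\mu_j$ are distinct, it follows that $|P'(\Lambda_{n,i})|\ge k^{-C}$ for large $n$.

Also $|\Delta(z)|\le Ce^{|\Im\sqrt z|/\kappa}$, and
$$|\sqrt{k^2+z}-k|\le\gamma(|z|),\qquad\gamma(\varrho):=\min(\varrho/k,\sqrt\varrho).$$
The function $\gamma$ is increasing and subadditive. So the entire function $E(z)=P(\Lambda_{n,i}+z)/(zP'(\Lambda_{n,i}))$ satisfies
$$E(\Lambda_{l,j}-\Lambda_{n,i})=\delta_{nl}\delta_{ij},\qquad|E(a+ib)|\le k^C\exp\big(C|a|/k+C\gamma(|b|)\big).\tag{A.1}$$

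*The multiplier.* For $z=a+ib$,
$$\Big|\frac{\sinh z}z\Big|\le\exp\big(a^2-c\min(b^2,1)\big).$$
Near $0$ this follows from Taylor's formula. Away from $0$ it follows by compactness, since $e^{-a^2}|\sinh z/z|$ is less than $1$ and tends to $0$ at infinity.

Put
$$j_0=\lceil k\rceil,\qquad\ell=(12j_0k^2H)^{-1/2},\qquad\ell_j=\ell\min(1,j_0^2/j^2),\qquad\mathcal M(z)=\prod_{j\ge1}\frac{\sinh(\ell_jz)}{\ell_jz}.$$
Then $\sum\ell_j\le2j_0\ell\le k^{-1/2}$ and $\sum\ell_j^2\le1/(6k^2H)$. Consequently
$$\log|\mathcal M(a+ib)|\le\frac{a^2}{6k^2H}-\begin{cases}c\,b^2/(k^2H),&\ell|b|\le1,\\ c\,j_0\sqrt{\ell|b|},&\ell|b|\ge1.\end{cases}$$
Here $j_0\sqrt\ell\ge ck^{1/8}\to\infty$.

Combine this with (A.1), using $\gamma(|b|)\le|b|/k$ in the first range and $\gamma(|b|)\le\sqrt{|b|}$ in the second. Young's inequality gives
$$\int_{\mathbb R}|E\mathcal M(a+ib)|\,db\le k^C\exp\Big(CH+\frac{a^2}{4k^2H}\Big).$$

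Define
$$Q_{n,i}(t)=\frac1{2\pi}\int_{\mathbb R}E\mathcal M(a+ib)\,e^{-(a+ib)t}\,db .$$
By Cauchy's theorem, this does not depend on $a$. The function $E\mathcal M$ has exponential type at most $k^{-1/2}$, so the Paley–Wiener theorem gives the stated support. The identity $\int Q_{n,i}e^{zt}dt=E\mathcal M(z)$ gives the moments. The choice $a=2k^2Ht$ gives the pointwise bound.

For a fixed $(n,i)$, take instead $\ell=j_0^{-3/2}$ with $j_0$ large. Then $j_0\ell$ is arbitrarily small and $j_0\sqrt\ell$ is arbitrarily large, and the same construction proves the last assertion. ∎
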